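# TIGHT LIMITS ON CLASSIFYING NODES BY THEIR COMMUNITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well nodes can be classified from the communities that Deep MinCut (DMC) aims to learn. Graphs are undirected with non-negative weights, and errors are weighted by degree. Suppose that no edge joins two of the $r$ classes. We show that the unique optimum of the normalized cut with $k\ge r$ communities can still misclassify a fraction arbitrarily close to $\frac12(1-\frac1r)$ of the graph when $k$ is large, and never more. We then find the limit for any other way of choosing communities. With $K\ge k$ communities, the best worst-case error is $\Theta\big(\log(k+1)+\frac{k}{K-k+1}\big)$ times the edge weight between classes, divided by the $(k+1)$-way expansion. The proof uses a rounding theorem for soft memberships that holds for all labellings at once. Our upper bounds are existence results.

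## 1 INTRODUCTION

Unsupervised node embeddings are computed before any labels are known, yet they are judged by how well labels can be predicted from them. *Deep MinCut* (Anonymous, n.d.) lets each dimension of the embedding stand for a community. It samples one community per node from the embedding and minimizes the normalized cut of the resulting partition. The method rests on homophily: classes with few edges between them should be reflected in the communities.

In this work, we ask how far this idea can be taken. We remove all difficulties of training and study the communities themselves. Our lower bounds concern classifiers that see only the community of a node. They do not cover classifiers with access to node features or to the continuous embedding.

We first examine the exact optimum of the loss under perfect homophily, where no edge joins two classes. When the classes are the connected components, the spectral baseline of DMC makes no error. The optimum of the loss, however, can put large parts of different components into one community. For unique optima, we find the worst case exactly for every number of classes. It is a quarter of the volume for two classes and tends to one half for many classes. Better optimization of the loss therefore cannot make the error vanish.

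We then show that other partitions have no such error floor, and determine their best guarantee up to a constant factor. Relative to the $(k+1)$-way expansion, $k$ communities lose a factor $\Theta(k)$. About $k/\log k$ additional communities reduce this factor to $\Theta(\log k)$, and further ones do not change its order. The key step concerns the sampling layer of DMC. After a few nodes are set aside, some outcome of the sampling is nearly as good as the average outcome for every labelling simultaneously.

## 2 RELATED WORK

**Optima of the normalized cut.** The normalized cut (Shi & Malik, 2000) is also the basis of the partitioning network of Nazi et al. (2019). Guattery & Miller (1998) show that spectral methods can miss the optimal cut. Ling & Strohmer (2018) give conditions under which a planted partition is optimal. Zhang & Rohe (2018) show that conductance is attracted to small dangling sets, and our first example uses such sets. It is known that a set of low conductance can be disconnected inside (Oveis Gharan & Trevisan, 2014). We know of no earlier result that determines how much volume an optimal normalized cut can misplace.

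**Guarantees for classification.** HaoChen et al. (2021) bound the error of linear classifiers on real-valued spectral embeddings. Their bound has the square of a multiway conductance in the denominator.

For partitions, the closest work is Oveis Gharan & Trevisan (2014). They find at most $k$ communities of inner conductance $\Omega(\rho_{k+1}/k^2)$, where $\rho_{k+1}$ is the $(k+1)$-way expansion. This becomes $\Omega(\rho_{k+1}/k)$ under a constant-factor gap between $\rho_k$ and $\rho_{k+1}$. Sun et al. (2026) note that these bounds hold with the original degrees and give fast algorithms for the case with a gap. In our setting, the bounds yield factors $O(k^2)$ and $O(k)$, respectively. Theorem 3 needs no gap and gives the optimal order for every number of communities from $k$ upwards. It concerns classification error and does not assert inner conductance.

**Techniques.** Our rounding uses the Kadison–Singer theorem of Marcus et al. (2015). Our cores adapt the logarithmic charging of expander decompositions (Kannan et al., 2004) and the boundary-linked clusters of Goranci et al. (2021). The boundary inequality in Lemma 2 appears in Li (2026), who credits Lau (2026). Li also counts a set twice when it can be split into two sparse sets, as we do.

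## 3 COMMUNITIES AND NODE CLASSIFICATION

**Graphs.** A graph has a finite node set $V$ and a symmetric, non-negative adjacency matrix $\mathbf A$. Self-loops are allowed, and all degrees $d_v=\sum_u\mathbf A_{uv}$ are positive. For disjoint sets, $w(S,T)$ is the weight of the edges between them. We write

$$\operatorname{vol}(S)=\sum_{v\in S}d_v,\qquad \partial S=w(S,V\setminus S),\qquad \phi(S)=\frac{\partial S}{\operatorname{vol}(S)},$$

and call $\phi(S)$ the conductance of $S$. For $|V|>k$, the $(k+1)$-*way expansion* $\rho_{k+1}$ is the minimum of $\max_i\phi(S_i)$ over disjoint non-empty sets $S_1,\dots,S_{k+1}$. A large value means that the graph has at most $k$ well-separated groups.

**Normcut loss.** The *communities* of a partition $\mathcal P$ of $V$ are its non-empty parts. The loss of $\mathcal P$ is

$$\operatorname{ncut}(\mathcal P)=\sum_{Q\in\mathcal P}\phi(Q).$$

A partition is $k$-*optimal* if it minimizes this loss among partitions into exactly $k$ communities. A distribution over such partitions minimizes the expected loss exactly when it is supported on $k$-optimal ones.

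**Classification error.** A labelling $y$ assigns a class to each node. Let $\operatorname{cut}(y)$ be the weight of the edges between different classes. The best classifier that sees only communities predicts the heaviest class in each. Its error is

$$\operatorname{err}(\mathcal P,y)=\sum_{Q\in\mathcal P}\Big(\operatorname{vol}(Q)-\max_c\operatorname{vol}(Q\cap y^{-1}(c))\Big).$$

**Soft memberships.** A soft membership is a matrix $\mathbf Z\in[0,1]^{V\times k}$ whose rows sum to one, such as the softmax of a DMC embedding. If the communities receive labels $\ell_i$ and each node samples its community from $\mathbf Z$, the least expected error is

$$\operatorname{serr}(\mathbf Z,y)=\min_{\ell_1,\dots,\ell_k}\sum_v d_v\sum_i\mathbf Z_{vi}\,\mathbf 1[y(v)\ne\ell_i].$$

## 4 LIMITS OF COMMUNITY EMBEDDINGS

We first treat the normcut loss, then the sampling step, and finally arbitrary partitions. The lower bounds are proved in Section 5 and the upper bounds in Appendix A.

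### 4.1 THE OPTIMUM OF NORMCUT LOSS

**Theorem 1.** *Let $r\ge2$.*

*(a) Suppose that $y$ has at most $r$ classes, $\operatorname{cut}(y)=0$, and $r\le k\le|V|$. Then some $k$-optimal partition $\mathcal P$ satisfies*

$$\operatorname{err}(\mathcal P,y)\le\frac12\Big(1-\frac1r\Big)\operatorname{vol}(V).$$

*(b) Let $t\ge7$ be an integer and $k=rt+1$. There is a graph with $\rho_{k+1}\ge\frac12$, whose $r$ connected components are the classes of $y$, and whose unique $k$-optimal partition satisfies*

$$\operatorname{err}(\mathcal P,y)=\frac{t-3}{2t-3}\Big(1-\frac1r\Big)\operatorname{vol}(V).$$

*(c) The error fraction in (b) is approached arbitrarily closely by the unique $k$-optimal partitions of connected, unweighted, simple graphs in which only $r-1$ edges join different classes.*

Thus, under the assumptions of (a), the supremum of the error fraction of a unique optimum is exactly $\frac12(1-\frac1r)$. This is half the worst-case error of a constant classifier. The effect appears at ordinary sizes. DMC is evaluated with 128 dimensions, including on a dataset with seven classes. For $r=7$ and $k=127$, the graph in (b) has error fraction $30/77$, about 39%.

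### 4.2 FROM MEMBERSHIPS TO COMMUNITIES

For a fixed labelling, some sample from $\mathbf Z$ has error at most $\operatorname{serr}(\mathbf Z,y)$. An unsupervised method must commit to one partition for all labellings. The next theorem gives the cost of this commitment. It holds for arbitrary positive node weights $d_v$.

**Theorem 2.** *Let $\mathbf Z$ be a soft membership with $k$ columns and let $q\ge0$ be an integer. There is a partition $\mathcal P$ with at most $k+q$ communities such that, for every labelling $y$,*

$$\operatorname{err}(\mathcal P,y)\le\left(1+\Big(1+\sqrt{\tfrac{k}{q+1}}\Big)^2\right)\operatorname{serr}(\mathbf Z,y).$$

*No factor smaller than $\lfloor k/(q+1)\rfloor$ is valid for all $\mathbf Z$ and all node weights.*

The partition makes at most $q$ nodes into singletons and assigns the others according to a possible outcome of the sampling. The factor is at most five for $q=k$. The ratio of the two bounds tends to one as $k/(q+1)\to\infty$.

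### 4.3 THE BEST POSSIBLE COMMUNITIES

For $1\le k\le K$, let $\Gamma(k,K)$ be the least number with the following property. Every graph with $|V|>k$ and $\rho_{k+1}>0$ has a partition $\mathcal P$ with at most $K$ communities such that

$$\operatorname{err}(\mathcal P,y)\le\Gamma(k,K)\,\frac{\operatorname{cut}(y)}{\rho_{k+1}}\qquad\text{for every labelling }y.$$

By Theorem 1(b), optimal normalized cuts need not satisfy such a bound with any finite factor.

**Theorem 3.** *For all $1\le k\le K$,*

$$\max\left\{\frac{\log_2(k+1)}2,\ \Big\lfloor\frac{k}{K-k+1}\Big\rfloor\right\}\le\Gamma(k,K)\le1540\log_2(8k)+\frac{280\,k}{K-k+1}.$$

*In particular, $\Gamma(k,K)=\Theta\big(\log(k+1)+\frac{k}{K-k+1}\big)$.*

The bounds depend on neither the number of nodes nor the number of classes. The lower bound uses only two classes.

## 5 EXTREMAL GRAPHS

### 5.1 CLASSES THAT NORMCUT LOSS MERGES

**Setup.** Take $r$ disjoint stars with $t\ge7$ leaves each and edges of weight $\frac12$. Add self-loops so that each leaf has degree $1$ and each centre has degree $h=t-3$. Each star is a class, and $k=rt+1$.

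**Results.** Consider a partition into $k$ communities, of which $p\ge1$ contain centres. The other $k-p$ consist of leaves and have conductance $\frac12$. They use at least $k-p$ leaves, so at most $p-1$ leaves share a community with a centre. A community $Q$ with $a\ge1$ centres and $b$ leaves satisfies

$$2\phi(Q)\ge\frac{at-b}{ah+b}=\frac th-\frac{b(t+h)}{h(ah+b)}\ge\frac th-\frac{b(t+h)}{h^2}.$$

Summing, and using $th-h^2-t-h=t-6$, gives

$$2\operatorname{ncut}(\mathcal P)\ge k-p+\frac{pt}h-\frac{(p-1)(t+h)}{h^2}=k-1+\frac th+(p-1)\frac{t-6}{h^2}.$$

There is exactly one partition with $p=1$: the leaves are singletons and all centres are together. It attains $k-1+t/h$, so it is the unique optimum. Its error is $(r-1)(t-3)$, while $\operatorname{vol}(V)=r(2t-3)$. Among any $k+1$ disjoint non-empty sets, one contains no centre, so $\rho_{k+1}\ge\frac12$. This proves Theorem 1(b).

For (c), replace each leaf by a clique on $N$ nodes and each centre by a clique on $\lceil\sqrt h\,N\rceil$ nodes. Replace each star edge by $\Lambda$ distinct edges between the corresponding cliques. Connect the $r$ central cliques in a path using $r-1$ single edges.

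Fix $r,t,\Lambda$ and let $N\to\infty$. A partition that splits a clique has a community with boundary at least $N-1$ and volume $O(N^2)$, hence loss $\Omega(1/N)$. A partition that keeps all cliques whole has loss $O(1/N^2)$. For the latter, $N^2/\Lambda$ times the loss converges to twice the loss of the corresponding partition of the stars, plus $O(1/\Lambda)$. There are finitely many partitions of the stars. So for large $\Lambda$, and then large $N$, the unique optimum corresponds to the one above. Its error fraction converges to that in (b). □

### 5.2 FEW ADDITIONAL COMMUNITIES

**Setup.** Let $q=K-k$ and $t=\lfloor k/(q+1)\rfloor$. We may assume $t\ge1$. Take $k$ *anchors*, each with a self-loop of weight $t$, and $q+1$ *hubs*. Join each hub by unit edges to its own set of $t$ anchors, with these sets disjoint. Let $\mathbf Z$ give each anchor its own community and spread each hub uniformly over the communities of its neighbours. For $q=0$, the graph resembles Example 1.10 of Oveis Gharan & Trevisan (2014).

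**Results.** Among any $k+1$ disjoint non-empty sets, one contains only hubs, so $\rho_{k+1}=1$. There are $K+1$ nodes, so any partition with at most $K$ communities puts two nodes together.

If one of the two is an anchor, let this anchor be one class and all other nodes the second class. If both are hubs, let the component of one of them be one class and all other nodes the second. In both cases the two nodes have different labels and degrees at least $t$, so $\operatorname{err}(\mathcal P,y)\ge t$.

On the other hand, $\operatorname{cut}(y)\le1$. Giving each column of $\mathbf Z$ the label of its anchor shows that $\operatorname{serr}(\mathbf Z,y)\le1$. This proves the lower bound of Theorem 2 and $\Gamma(k,K)\ge t$. □

### 5.3 MANY ADDITIONAL COMMUNITIES

**Setup.** Take the hypercube $\{-1,1\}^D$ with $D=4K$, and the labellings $y_j(v)=v_j$.

**Results.** The edge-isoperimetric inequality states that $\partial S\ge|S|\log_2(2^D/|S|)$ for non-empty $S$ (Hart, 1976). Applying it to the smallest of $k+1$ disjoint sets gives $\rho_{k+1}\ge\log_2(k+1)/D$.

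Use the uniform probability measure, and let $\Pi$ be the orthogonal projection onto the functions that are constant on communities. The $y_j$ are orthonormal, so $\sum_j\|\Pi y_j\|_2^2\le\operatorname{Tr}\Pi\le K$. Some $j$ therefore has $\|\Pi y_j\|_1\le\|\Pi y_j\|_2\le\frac12$, and

$$\operatorname{err}(\mathcal P,y_j)=\frac{1-\|\Pi y_j\|_1}2\,D2^D\ge D2^{D-2}.$$

Since $\operatorname{cut}(y_j)=2^{D-1}$, we obtain $\Gamma(k,K)\ge\frac12\log_2(k+1)$. □

## 6 CONCLUSION

Under perfect homophily, a unique optimum of the normcut loss with at least $r$ communities misclassifies at most a fraction $\frac12(1-\frac1r)$ of the volume, and this constant is sharp. Other partitions avoid this floor, and Theorem 3 gives their best guarantee up to a constant factor. Whether an efficiently trainable loss attains that guarantee remains open.

## REFERENCES

Anonymous. Unsupervised learning of node embeddings by detecting communities. Manuscript under double-blind review, n.d.

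Gramoz Goranci, Harald Räcke, Thatchaphol Saranurak, and Zihan Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *SODA*, 2021.

Stephen Guattery and Gary L. Miller. On the quality of spectral separators. *SIAM Journal on Matrix Analysis and Applications*, 19(3), 1998.

Jeff Z. HaoChen, Colin Wei, Adrien Gaidon, and Tengyu Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In *NeurIPS*, 2021.

Sergiu Hart. A note on the edges of the n-cube. *Discrete Mathematics*, 14, 1976.

Ravi Kannan, Santosh Vempala, and Adrian Vetta. On clusterings: Good, bad and spectral. *Journal of the ACM*, 51(3), 2004.

Lap Chi Lau. *Algorithmic Spectral Graph Theory*. Book manuscript, 2026.

Yunpeng Li. A sharp higher-order Cheeger inequality. *arXiv:2609.35369*, 2026.

Shuyang Ling and Thomas Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation: A performance guarantee for spectral clustering. *arXiv:1806.11429*, 2018.

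Adam W. Marcus, Daniel A. Spielman, and Nikhil Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1), 2015.

Azade Nazi, Will Hang, Anna Goldie, Sujith Ravi, and Azalia Mirhoseini. GAP: Generalizable approximate graph partitioning framework. *arXiv:1903.00614*, 2019.

Shayan Oveis Gharan and Luca Trevisan. Partitioning into expanders. In *SODA*, 2014. Numbering as in *arXiv:1309.3223*.

Jianbo Shi and Jitendra Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 22(8), 2000.

He Sun, Yong Zhang, and Yacong Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. *arXiv:2611.06008*, 2026.

Yilin Zhang and Karl Rohe. Understanding regularized spectral clustering via graph conductance. In *NeurIPS*, 2018.

## A PROOFS

### A.1 ERROR OF THE NORMCUT OPTIMUM

Assume the hypotheses of Theorem 1(a). Call a community *mixed* if it meets at least two classes. Let $\mathcal P$ be a $k$-optimal partition with the fewest mixed communities. We first record what optimality implies for each of them.

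**Lemma 1.** *To each mixed community $M$, of volume $m$, one can assign numbers $s\ge0$ and $0\le\delta<m$ with the following properties. The contribution of $M$ to the error is at most $(1-\frac1r)(m-\delta)$. For every other community $Q$,*

$$s(m-\delta)\le2\phi(M),\tag{1}$$

$$\phi(Q)\le\phi(M)+s\big(\delta-\operatorname{vol}(Q)\big),\tag{2}$$

$$\phi(M\cup Q)\ge\phi(Q)-s\delta.\tag{3}$$

*At most one mixed community has $s=0$.*

*Proof.* The classes divide $M$ into non-empty pieces with no edges between them. Let $C$ be a piece of least conductance, and let $J=M\setminus C$. Write $g=\operatorname{vol}(C)$ and $h=\operatorname{vol}(J)$, and set

$$s=\frac{\phi(J)-\phi(C)}m,\qquad\delta=\max\{g-h,0\}.$$

The conductance of a union of pieces is the volume-weighted mean of their conductances. Hence $s\ge0$, $\phi(C)=\phi(M)-sh$, and $\phi(J)=\phi(M)+sg$.

If $g\ge h$, the error in $M$ is at most $h=\frac12(m-\delta)$. Otherwise $\delta=0$, and the error is at most $(1-\frac1r)m$. Both are at most $(1-\frac1r)(m-\delta)$. Inequality (1) follows from $m-\delta\le2h$ and $\phi(C)\ge0$.

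Moving $J$ from $M$ to $Q$ keeps $k$ communities and changes the loss by

$$-sh+\frac{h\big(\phi(M)+sg-\phi(Q)\big)-2w(J,Q)}{\operatorname{vol}(Q)+h}.\tag{4}$$

This is non-negative, which gives the first inequality below. Moving $C$ instead exchanges $g$ with $h$ and replaces $s$ by $-s$, which gives the second:

$$2w(J,Q)\le h\big[\phi(M)-\phi(Q)+s(g-h-\operatorname{vol}(Q))\big],$$

$$2w(C,Q)\le g\big[\phi(M)-\phi(Q)+s(g-h+\operatorname{vol}(Q))\big].$$

The first implies (2). Their sum is

$$2w(M,Q)\le m\big(\phi(M)-\phi(Q)\big)+s(g-h)\big(m+\operatorname{vol}(Q)\big).$$

Substituting this into $\partial(M\cup Q)=m\phi(M)+\operatorname{vol}(Q)\phi(Q)-2w(M,Q)$ gives (3).

Finally, suppose that two mixed communities $M$ and $Q$ both have $s=0$. By (2) they have equal conductance, so (4) is at most zero. Moving $J$ then gives a $k$-optimal partition with fewer mixed communities, a contradiction. □

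*Proof of Theorem 1(a).* If the optimal loss is zero, the graph has at least $k$ components. Since $r\le k$, the classes can be refined into $k$ unions of components, giving loss and error zero. We may therefore assume that the optimal loss is positive and that some community is mixed.

List the mixed communities as $M_1,\dots,M_p$ in order of non-decreasing conductance, with parameters $m_i,s_i,\delta_i$. By (2), a community with $s=0$ has maximum conductance, so we place it last if it exists. For $i<p$ we then have $s_i>0$, and (2) with $Q=M_{i+1}$ yields

$$m_{i+1}\le\delta_i.\tag{5}$$

By Lemma 1, it suffices to prove

$$\operatorname{vol}(V)\ge2\sum_{i=1}^p(m_i-\delta_i).\tag{6}$$

Scale the weights so that $m_1=1$, and put $a=\phi(M_1)$. We have $a>0$, since otherwise (1) and (2) would make every conductance zero.

*One mixed community.* Let $T=\operatorname{vol}(V\setminus M_1)$. By (1) and (2), every other community has conductance at most

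$$a+s_1\delta_1\le a\,\frac{1+\delta_1}{1-\delta_1}.$$

Their boundaries sum to at least $\partial M_1=a$. Hence $T\ge(1-\delta_1)/(1+\delta_1)\ge1-2\delta_1$, which is (6).

*At least two mixed communities.* Let $T=\operatorname{vol}(V\setminus(M_1\cup M_2))$, and write

$$m=m_2,\qquad\tau=\delta_2,\qquad x=\delta_1-m\ge0,\qquad z=1-m-2x.$$

Put $m_3=0$ if $p=2$. By (5), the terms with $i\ge3$ telescope, giving $\sum_{i\ge3}(m_i-\delta_i)\le m_3$. The right side of (6) is thus at most $2(1-x-\tau+m_3)$. As $\operatorname{vol}(V)=1+m+T$, it suffices to show

$$T\ge z-2\tau+2m_3.$$

We have $m_3\le\tau$ and $m_3\le T$, so this holds if $z\le\tau$. From now on let $z>\tau$. It is enough to prove $T\ge z$.

Note that $x+z=1-\delta_1>0$ and $\tau<m<1$. Define

$$\beta=\frac{2x}{(x+z)(1-\tau)}.$$

Applying (2) and (1) to $M_1$ gives

$$\phi(M_2)-a\le s_1x\le\frac{2ax}{x+z}=a\beta(1-\tau).$$

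Applying (2) to $M_2$ with $Q=M_1$ gives $s_2(1-\tau)\le\phi(M_2)-a$, so $s_2\le a\beta$. By (2) for $M_2$, every community outside $M_1\cup M_2$ therefore has conductance at most

$$\phi(M_2)+s_2\tau\le a(1+\beta).$$

By (3) for $M_2$ with $Q=M_1$, their boundaries sum to at least

$$\partial(M_1\cup M_2)\ge(1+m)\,a(1-\beta\tau).$$

Consequently $T\ge(1+m)(1-\beta\tau)/(1+\beta)$. Since $1+m-z=2(x+m)$, this lower bound is at least $z$ exactly when

$$(x+m)(x+z)(1-\tau)\ge x\big(z+(1+m)\tau\big).\tag{7}$$

To verify (7), let $\mu=\min\{m,z\}$ and $\nu=\max\{m,z\}$. Then $0\le\tau\le\mu$ and $2x+\mu+\nu=1$, so $1-\tau\ge2x+\nu$. Also,

$$z+(1+m)\tau\le z+(1+m)\mu\le\mu+\nu+\mu^2.$$

The last step is an equality if $z=\nu$ and has slack $(\nu-\mu)(1-\mu)$ if $z=\mu$. The left side of (7) minus its right side is therefore at least

$$\begin{aligned}
&(x+\mu)(x+\nu)(2x+\nu)-x\big[(\mu+\nu)(2x+\mu+\nu)+\mu^2\big]\\
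&\qquad=2x^3+\nu x^2+\mu(\nu-2\mu)x+\mu\nu^2\\
&\qquad\ge\mu(x^2-\mu x+\mu^2)\ge0.
\end{aligned}$$

This proves (7), and hence (6). □

### A.2 ROUNDING SOFT MEMBERSHIPS

We use the following result.

**Theorem 4** (Marcus et al., 2015, Theorem 1.4). *Let $\varepsilon>0$. Let $\mathbf u_1,\dots,\mathbf u_n$ be independent, finitely supported random vectors in a finite-dimensional Euclidean space, with $\sum_i\mathbb E\,\mathbf u_i\mathbf u_i^T=\mathbf I$ and $\mathbb E\|\mathbf u_i\|^2\le\varepsilon$ for all $i$. With positive probability, $\|\sum_i\mathbf u_i\mathbf u_i^T\|\le(1+\sqrt\varepsilon)^2$.*

The conclusion also holds when the sum of the expectations is $\preceq\mathbf I$, because it can be completed to $\mathbf I$ with sufficiently short deterministic vectors.

*Proof of the upper bound in Theorem 2.* We may assume $|V|>q$. Let $\mathbf z_v$ be row $v$ of $\mathbf Z$, written as a column. Sample $\pi(v)$ from $\mathbf z_v$ independently for each node, and set

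$$\boldsymbol\xi_v=\sqrt{d_v}\,(\mathbf e_{\pi(v)}-\mathbf z_v),\qquad\mathbf S=\sum_v\mathbb E\,\boldsymbol\xi_v\boldsymbol\xi_v^T.$$

If $\mathbf S=0$, then $\mathbf Z$ is already a partition. Otherwise we work in the range of $\mathbf S$, which contains every possible value of every $\boldsymbol\xi_v$.

The numbers $\mathbb E\|\mathbf S^{-1/2}\boldsymbol\xi_v\|^2$ sum to $\operatorname{rank}\mathbf S\le k$. Let $X$ consist of the $q$ nodes with the largest values. Every remaining value is at most $\varepsilon=k/(q+1)$. Theorem 4, applied to the vectors $\mathbf S^{-1/2}\boldsymbol\xi_v$ with $v\notin X$, gives an outcome $\pi$ such that

$$\sum_{v\notin X}\boldsymbol\xi_v\boldsymbol\xi_v^T\preceq(1+\sqrt\varepsilon)^2\,\mathbf S.\tag{8}$$

Let $\mathcal P$ make the nodes of $X$ into singletons and group the others by $\pi$.

Fix a labelling $y$ and labels $\ell_i$ attaining $\operatorname{serr}(\mathbf Z,y)$. Represent each label $c$ by $\mathbf e_c/\sqrt2$, so that distinct labels are at distance one. Let $\mathbf f_v$ represent $y(v)$, let $\mathbf c_i$ represent $\ell_i$, and put $\bar{\mathbf c}_v=\sum_i\mathbf Z_{vi}\mathbf c_i$. The bias–variance identity gives $\operatorname{serr}(\mathbf Z,y)=a^2+b^2$, where $a,b\ge0$ and

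$$a^2=\sum_vd_v\|\mathbf f_v-\bar{\mathbf c}_v\|^2,\qquad b^2=\sum_vd_v\sum_i\mathbf Z_{vi}\|\mathbf c_i-\bar{\mathbf c}_v\|^2.$$

For each coordinate $c$, evaluate (8) on the vector $((\mathbf c_1)_c,\dots,(\mathbf c_k)_c)$. Summing over $c$ yields

$$\sum_{v\notin X}d_v\|\mathbf c_{\pi(v)}-\bar{\mathbf c}_v\|^2\le(1+\sqrt\varepsilon)^2b^2.$$

Singletons make no error. By the triangle inequality and Cauchy–Schwarz,

$$\operatorname{err}(\mathcal P,y)\le\sum_{v\notin X}d_v\|\mathbf f_v-\mathbf c_{\pi(v)}\|^2\le\big(a+(1+\sqrt\varepsilon)b\big)^2\le\big(1+(1+\sqrt\varepsilon)^2\big)(a^2+b^2).\qquad\square$$

### A.3 CONSTRUCTING THE COMMUNITIES

Put $\rho=\rho_{k+1}/5$ and $L=\log_2(8k)$. At most $k$ disjoint non-empty sets can have conductance at most $4\rho$. We extract well-connected cores, attach the other nodes to them fractionally, and round.

**Lemma 2.** *Every non-empty set $U$ with $\phi(U)\le\rho/2$ contains a non-empty set $C$ with $\phi(C)\le2\rho$ such that, for all $S\subseteq C$,*

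$$w(S,V\setminus C)\le w(S,C\setminus S)+2\rho\operatorname{vol}(S),\tag{9}$$

$$w(S,C\setminus S)\ge\frac{\rho}{2L}\min\{\operatorname{vol}(S),\operatorname{vol}(C\setminus S)\}.\tag{10}$$

*Proof.* Let $u=\operatorname{vol}(U)$. For $0<x\le u$, define

$$\eta(x)=1+\min\Big\{1,\frac{\log_2(u/x)}L\Big\}.$$

This function is non-increasing and takes values in $[1,2]$. For non-empty $S\subseteq U$, let

$$F(S)=\rho\operatorname{vol}(S)\,\eta(\operatorname{vol}(S))-\partial S.$$

Choose a family of disjoint non-empty subsets of $U$ with the largest total value of $F$. Each member has $F\ge0$, hence conductance at most $2\rho$, so there are at most $k$ members. The total is at least $F(U)\ge\rho u/2$. Some member $C$, of volume $c$, therefore satisfies $2\rho c\ge F(C)\ge\rho u/(2k)$. Thus $c\ge u/(4k)$, which implies $\eta(c/2)-\eta(c)=1/L$.

Both claims hold for $S=\emptyset$ and $S=C$. For any other $S$, write $T=C\setminus S$. Maximality gives $F(T)\le F(C)$. Since $\eta(\operatorname{vol}(T))\ge\eta(c)$,

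$$w(S,V\setminus C)-w(S,T)=\partial C-\partial T\le\rho\operatorname{vol}(S)\,\eta(c),$$

which proves (9).

Maximality also gives $F(S)+F(T)\le F(C)$. Assuming by symmetry that $\operatorname{vol}(S)\le c/2$, we get

$$2w(S,T)=\partial S+\partial T-\partial C\ge\rho\operatorname{vol}(S)\big(\eta(c/2)-\eta(c)\big),$$

which proves (10). □

**Cores.** Start with all nodes unused. While the unused nodes contain a non-empty set of conductance at most $\rho/2$, apply Lemma 2 to that set and mark the resulting *core* as used. This produces disjoint cores $C_i$, and at least one because $\phi(V)=0$. Every subset $S$ of the remaining set $R$ satisfies $\partial S\ge\rho\operatorname{vol}(S)/2$.

Let $I_0$ index the cores for which (10) holds with $\rho$ in place of $\rho/(2L)$, and let $I_1$ index the others. A core in $I_1$ splits into non-empty sets $S,T$ with $w(S,T)<\rho\min\{\operatorname{vol}(S),\operatorname{vol}(T)\}$. By (9),

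$$\partial S\le2w(S,T)+2\rho\operatorname{vol}(S)\le4\rho\operatorname{vol}(S),$$

and likewise for $T$. Counting disjoint sets of conductance at most $4\rho$ gives

$$|I_0|+2|I_1|\le k.\tag{11}$$

Set $\theta_0=1$ and $\theta_1=2L$. Cores in $I_j$ satisfy (10) with coefficient $\rho/\theta_j$.

**Lemma 3.** *There is a soft membership $\mathbf Z$, with one column per core, with the following property. For every labelling $y$, if $\ell_i$ is a heaviest class in $C_i$, then for $j=0,1$,*

$$E_j:=\sum_vd_v\sum_{i\in I_j}\mathbf Z_{vi}\,\mathbf 1[y(v)\ne\ell_i]\le\frac{14\,\theta_j\operatorname{cut}(y)}\rho.$$

*Proof.* Give each $v\in R$ a supply of $d_v$, give each edge a capacity of $2/\rho$ times its weight, and make all core nodes sinks. The capacity leaving any $S\subseteq R$ is at least its supply. By the max-flow min-cut theorem, all supply can be routed. Decompose the flow into paths that stop at their first core node. For $v\in R$, let $\mathbf Z_{vi}$ be the fraction of its supply that ends in $C_i$. For $v\in C_i$, let $\mathbf Z_{vi}=1$.

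Fix $y$ and $i\in I_j$. Let $B_i=\{v\in C_i:y(v)\ne\ell_i\}$, and let $\alpha_i$ be the weight of the edges inside $C_i$ between different classes. Each class other than $\ell_i$ has at most half the volume of $C_i$. Summing the expansion inequality over these classes counts each edge at most twice, so

$$\operatorname{vol}(B_i)\le2\theta_j\alpha_i/\rho.$$

Inequality (9) then gives $w(B_i,V\setminus C_i)\le(1+4\theta_j)\alpha_i$.

Consider a flow path from $v\in R$ to $C_i$ with $y(v)\ne\ell_i$. Either it uses an edge between different classes, or its last edge enters $B_i$ from outside $C_i$. Therefore

$$E_j\le\sum_{i\in I_j}\operatorname{vol}(B_i)+\frac2\rho\Big(\operatorname{cut}(y)+\sum_{i\in I_j}w(B_i,V\setminus C_i)\Big)\le\frac{(4+10\theta_j)\operatorname{cut}(y)}\rho,$$

where we used $\sum_i\alpha_i\le\operatorname{cut}(y)$. Since $\theta_j\ge1$, the claim follows. □

Rounding $\mathbf Z$ directly would multiply the logarithmic factor by the factor of Theorem 2. We round the two types of cores separately, so that the factors add.

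*Proof of the upper bound in Theorem 3.* Let $q=K-k$. Let $V_0$ contain the nodes with $\sum_{i\in I_0}\mathbf Z_{vi}\ge\frac12$, and let $V_1=V\setminus V_0$. For each non-empty $V_j$, restrict $\mathbf Z$ to the rows in $V_j$ and the columns in $I_j$, and rescale the rows to sum to one. Each entry at most doubles, so the resulting membership $\mathbf Z^{(j)}$ satisfies $\operatorname{serr}(\mathbf Z^{(j)},y)\le2E_j$ for every $y$.

Apply Theorem 2, with the original degrees as weights, to $\mathbf Z^{(0)}$ with $q$ additional communities and to $\mathbf Z^{(1)}$ with $|I_1|$ additional communities. By (11), the combined partition $\mathcal P$ has at most $|I_0|+q+2|I_1|\le K$ communities. It does not depend on $y$.

The two rounding factors are at most $3+2k/(q+1)$ and $5$. By Lemma 3 and $\rho=\rho_{k+1}/5$,

$$\operatorname{err}(\mathcal P,y)\le2\Big(3+\frac{2k}{q+1}\Big)E_0+10E_1\le\Big(420+\frac{280k}{q+1}+1400L\Big)\frac{\operatorname{cut}(y)}{\rho_{k+1}}.$$

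Since $L\ge3$, we have $420+1400L\le1540L$, which completes the proof. □
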